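# Feature-Based Heuristics for A* Search: Polylogarithmic Sample Complexity and the Role of Reopening

Claude

*Autonomous unpublished manuscript*

**Abstract.** A* search is increasingly guided by linear or neural models trained on past problem instances. Such a model is far smaller than the graph it is used on, so one would like the amount of training data to depend on the model rather than on the graph. Guarantees of this kind have been available only for uniform or bounded integer edge costs. We establish them for arbitrary nonnegative real costs, resolving the question of instance-dependent heuristics left open by Sakaue and Oki. Our main tool is a structural theorem: on a graph with $n$ vertices, the entire run of A*, which may be exponentially long, is determined by $\lceil\log_2 n\rceil$ rounds of polynomially many comparisons between heuristic values. We obtain three results: (1) for every class of heuristics whose differences have pseudo-dimension $D$, every performance measure of A* has pseudo-dimension $O(D\log^2 n)$; (2) for affine heuristics with $d$ features, the exact order is $\Theta(d\log^2 n)$; and (3) if closed vertices are never reopened, the exact order is $\Theta(dn)$. The last bound applies already to tuning the single weight of weighted A*.

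## 1 Introduction

A* search [11] looks for a cheap path from a start vertex to a goal vertex. It repeatedly selects an open vertex $v$ minimizing

$$g(v)+h(v),$$

where $g(v)$ is the cost of the best path to $v$ found so far and the heuristic $h(v)$ estimates the remaining cost. Heuristics were traditionally designed by hand. They are now often learned, for example as neural networks applied to features of the vertex and of the instance [1, 18].

Data-driven algorithm design [9] asks how many sampled instances are needed before the average performance of every candidate heuristic is close to its expected performance. The standard answer is given by the pseudo-dimension of the class of performance functions. Sakaue and Oki [16] initiated this analysis for A*. They considered tabular heuristics, with one free value for each of $n$ vertices. They proved an upper bound of $O(n^2\log n)$, improved it to $O(n\log n)$ for polynomially bounded integer costs, and gave a lower bound of $\Omega(n)$. They left open the case of heuristics that take instance-dependent features as input, and whether restricting the heuristic to a subspace improves the bounds [16, §2.2].

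Futuhi and Sturtevant [8] obtained bounds for pattern databases and neural heuristics that depend mainly on the size of the model. These bounds assume that all edges have the same cost. For general costs, they revert to the bound of [16] or analyze a surrogate for suboptimality.

The obstacle in both works is the number of values that $g(v)$ can take. With real costs it may be exponential in $n$. Enumerating these values gives a bound with a factor of at least $n$, even for a heuristic with a single parameter. Whether this factor is necessary turns out to depend on whether A* *reopens* a closed vertex when it finds a cheaper path to it. The standard algorithm does. Since this can cause exponentially many expansions [14], reopening is often disabled in practice [13]. The bounds of [16] treat the two variants alike.

**Contribution.** We make two contributions. The first is structural. We show that A* with reopening depends on its heuristic through only logarithmically many rounds of comparisons. It follows that learning a heuristic from *any* model class costs at most a factor $O(\log^2 n)$ beyond the complexity of the class itself.

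The second is the exact order of the pseudo-dimension for affine heuristics with $d$ features, under both variants. In the table, $\ell$ bounds the number of edges of a simple path. The upper bounds hold for every performance measure, and the lower bounds hold for the cost of the returned path.

| | Graphs of depth at most $\ell$ | All graphs |
|---|---|---|
| With reopening | $\Theta(d\log n\log\ell)$ | $\Theta(d\log^2 n)$ |
| Without reopening | $\Theta(d\,\ell\log(2n/\ell))$ | $\Theta(dn)$ |

Our proofs draw on several earlier ideas. Dechter and Pearl [7] analyzed best-first search through the largest key along a path. Halving the number of edges is Gusfield's method for parametric shortest paths [10], for which Carstensen [6] gave a recursive lower bound. Those results concern edge costs that vary with a parameter, whereas here the costs are fixed and only the order of exploration varies. Our round-by-round counting follows the layer-by-layer counting used for neural networks [3]. Our lower bound with reopening computes and then cancels intermediate values, as in Bennett's reversible simulation [4].

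**Overview.** §2 describes the approach informally. §3 proves the structural theorem. §4 turns it into a learning guarantee (§4.2), shows that the guarantee is tight (§4.3), and treats search without reopening (§4.4). §5 concludes. The proofs for §3 and §4 appear in Appendices A.1 and A.2.

### 1.1 Mathematical Notation

Logarithms are in base 2, and all constants hidden in asymptotic notation are absolute. A *walk* may repeat vertices, while a *path* may not. We write $c(P)$ for the cost of a walk and $PQ$ for concatenation. If $z$ lies on a path $P$, then $P_z$ is the initial segment of $P$ ending at $z$.

## 2 Prologue: Counting Runs

To bound a pseudo-dimension, we count the distinct runs that arise as the heuristic varies. Every decision of A* compares a difference $h(u)-h(v)$ with a difference of two path costs. If a short list of relevant path costs were known in advance, the count would be small. In general there is no such list.

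**Example 2.1 (Chain of shortcuts).** Take vertices $u_0,\dots,u_k$, with start $u_0$ and goal $u_k$. Join $u_{i-1}$ to $u_i$ by an edge of cost $2^i$, and also by a shortcut of cost zero through a vertex $z_i$. Let $h(u_i)=0$. Setting each $h(z_i)$ to zero or to a very large number makes A* use any prescribed set of shortcuts. Hence $2^k$ different path costs occur.

For any *one* heuristic, however, only polynomially many path costs matter. They can also be found quickly, by doubling the number of edges under consideration.

**Theorem 2.2 (Informal).** *Someone who knows the graph but not the heuristic can reconstruct the run of A\* with reopening from $\lceil\log n\rceil$ rounds of polynomially many comparisons.*

Each round will contribute $O(d\log n)$ to the pseudo-dimension of a model with $d$ features. Our lower bound shows that these contributions can indeed add up.

## 3 A* as a Short Sequence of Queries

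Throughout this section we fix an instance and regard the heuristic as an arbitrary function $h:V\to\mathbb R$.

### 3.1 Preliminaries

#### 3.1.1 Instances and Search

An *instance* $x$ consists of a simple directed graph $(V,E)$, costs $c:E\to\mathbb R_{\ge0}$, a start $s$, a goal $t\ne s$ reachable from $s$, and any side information, such as vertex features. We assume that $|V|\le n$ and that every path has at most $\ell$ edges, where $2\le\ell\le n$. We call $\ell$ the *depth*. Taking $\ell=n$ imposes no restriction.

A* starts with the label $g(s)=0$, all other labels infinite, and only $s$ open. In each *step* it selects the open vertex $v$ with the least *key* $g(v)+h(v)$. If $v=t$, it stops and returns the path given by the parent pointers. Otherwise it closes $v$ and *expands* it: for every edge $(v,z)$ with $g(v)+c(v,z)<g(z)$, it sets $g(z)=g(v)+c(v,z)$, makes $v$ the parent of $z$, and makes $z$ open. This is A* *with reopening*. A* *without reopening* skips the update when $z$ is closed. Both variants terminate, because finite labels are costs of paths and every update lowers a label.

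As in [16], ties are broken by a fixed order on $V$. In this section and Appendix A.1 we build that order into the keys. A key $\gamma+h(v)$ stands for the pair $(\gamma+h(v),v)$, pairs are ordered lexicographically, and adding a real number changes only the first coordinate. Keys at different vertices are therefore never equal.

The *trace* of a run is its sequence of selected vertices. Together with the instance, it determines all labels, pointers, and open and closed sets throughout the run. We use the following form of a classical invariant [11].

**Lemma 3.1.** *Suppose A\* with reopening has expanded $a$ with label $\gamma$, and let $P$ be a path starting at $a$. At the start of any later step, if $z$ is the first vertex of $P$ after $a$ that is not closed, then $z$ is open and $g(z)\le\gamma+c(P_z)$.*

#### 3.1.2 Sign Queries

A *sign query* is a triple $(u,v,\gamma)\in V\times V\times\mathbb R$. Its answer is the sign of $h(u)-h(v)-\gamma$, which may be zero. One such query decides the order of any two given keys.

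**Definition 3.2.** The trace is *$(J,M)$-determined* if, for every instance, there is a procedure that asks $J$ rounds of at most $M$ sign queries each, such that:

1. the queries in a round depend only on the instance and the answers from earlier rounds;
2. any two heuristics giving the same answers have the same trace.

### 3.2 Profiles of Walks

Let $P=(v_0,\dots,v_p)$ be a walk. Its *keys* are $c(v_0,\dots,v_i)+h(v_i)$ for $0\le i\le p$. Its *peak* $\pi(P)$ is the largest key with $i\ge1$, and $\pi(P)=-\infty$ if $p=0$.

**Definition 3.3.** The *profile* of $P$ is the pair $(c(P),\pi(P))$. A profile is *minimal* in a set of walks if no walk in the set has a different profile that is at most as large in both coordinates.

Profiles compose monotonically:

$$c(PQ)=c(P)+c(Q),\qquad \pi(PQ)=\max\{\pi(P),\,c(P)+\pi(Q)\}.\tag{1}$$

Path problems with two objectives often have exponentially many minimal solutions. This one has few, because reaching a vertex more cheaply also lowers its key.

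**Lemma 3.4.** *For $a,b\in V$ and $p\ge1$, the walks from $a$ to $b$ with at most $p$ edges have at most $np$ minimal profiles.*

**Example 2.1 (continued).** Fix $h$ and gradually raise a bound on the peak. A shortcut that becomes usable remains usable. Hence the $2^k$ paths from $u_0$ to $u_k$ have at most $k+1$ minimal profiles.

### 3.3 From Profiles to Traces

Number the steps of a run from 1, and let $\kappa_k$ be the key selected at step $k$. For $k\ge2$, the *anchor* of step $k$ is the last step $j<k$ with $\kappa_j>\kappa_k$. If there is no such step, the anchor is step 1.

A run may produce exponentially many labels. The next proposition shows that, measured from its anchor, each selected label belongs to a short list.

**Proposition 3.5.** *In a run of A\* with reopening, suppose step $k\ge2$ selects $u$ with label $g(u)$, and its anchor selects $a$ with label $\gamma$. Then $g(u)-\gamma$ is the cost of a minimal profile among all walks from $a$ to $u$.*

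By (1), the minimal profiles for $2p$ edges arise by joining minimal profiles for $p$ edges. By Lemma 3.4, one round of polynomially many queries suffices to identify them. This gives the formal version of Theorem 2.2.

**Theorem 3.6.** *The trace of A\* with reopening is $(\lceil\log\ell\rceil,\,2n^{15})$-determined.*

We have not optimized the exponent, which affects only constant factors below.

## 4 Learning the Heuristic

### 4.1 Preliminaries

A class $\mathcal F$ of real functions *shatters* points $y_1,\dots,y_m$ if there are thresholds $\gamma_1,\dots,\gamma_m$ such that $(\mathbf 1[f(y_i)\ge\gamma_i])_{i\le m}$ takes all $2^m$ values as $f$ ranges over $\mathcal F$. The largest such $m$ is the pseudo-dimension $\operatorname{Pdim}(\mathcal F)$. We use two standard facts.

- If $\operatorname{Pdim}(\mathcal F)\le D$ and $m\ge D\ge1$, then $m$ fixed threshold tests have at most $(em/D)^D$ joint outcomes [5, 17].
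- If $\mathcal F$ takes values in $[0,1]$, then $O((\operatorname{Pdim}(\mathcal F)+\log(1/\delta))/\varepsilon^2)$ independent samples suffice for all empirical means to be within $\varepsilon$ of their expectations with probability at least $1-\delta$, under the usual measurability conditions [12].

A *heuristic class* $\mathcal H$ is a set of real functions $h(x,v)$ of an instance and one of its vertices. We require neither admissibility nor consistency, and different instances may have different vertex sets.

A *performance measure* assigns a number in $[0,1]$ to an instance and a trace. Suitably normalized solution cost, number of expansions, and memory use are examples. Let $U_h(x)$ be the performance of A* on $x$ with heuristic $h(x,\cdot)$, and let $\mathcal U=\{U_h:h\in\mathcal H\}$.

**Definition 4.1.** The class $\mathcal H$ has *difference dimension* at most $D$, where $D\ge1$, if the functions $(x,u,v)\mapsto h(x,u)-h(x,v)$, for $h\in\mathcal H$, have pseudo-dimension at most $D$.

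Our main example is the class of *affine heuristics*

$$h_\theta(x,v)=\phi_0(x,v)+\langle\theta,\phi(x,v)\rangle,\qquad\theta\in\mathbb R^d.\tag{2}$$

Here the base heuristic $\phi_0$ and the features $\phi$ are part of the instance. The differences lie in a translate of a vector space of dimension at most $d$, so we may take $D=d$ [2, Chapter 11].

### 4.2 Search with Reopening

**Lemma 4.2.** *If the trace is $(J,M)$-determined and $\mathcal H$ has difference dimension at most $D$, then $\operatorname{Pdim}(\mathcal U)\le 2DJ\log(4eMJ)$.*

Combining Lemma 4.2 with Theorem 3.6 gives our main upper bound.

**Theorem 4.3.** *For A\* with reopening, every heuristic class of difference dimension at most $D$ and every performance measure satisfy*

$$\operatorname{Pdim}(\mathcal U)=O(D\log n\log\ell).$$

**Corollary 4.4.** *For every distribution over instances,*

$$O\!\left(\frac{D\log^2 n+\log(1/\delta)}{\varepsilon^2}\right)$$

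*samples suffice to estimate the expected performance of A\* with reopening to within $\varepsilon$, simultaneously for all $h\in\mathcal H$, with probability at least $1-\delta$. One may take:*

1. *$D=d$ for affine heuristics with $d$ features;*
2. *$D=O(WL\log W)$ for a ReLU architecture with $W$ parameters and $L$ layers, applied to arbitrary features of $(x,v)$.*

Item 1 covers every $d$-dimensional subspace of tabular heuristics, so the corollary answers both questions in [16, §2.2]. Item 2 gives a guarantee for neural heuristics without the uniform-cost assumption of [8].

### 4.3 Affine Heuristics

Both logarithms in Theorem 4.3 are necessary. Our lower bounds use the performance measure $\min\{1,\text{returned cost}\}$, which we call the *cost measure*. Dividing all costs and features of an instance, including $\phi_0$, by a common positive number preserves its traces. We may therefore ignore the truncation in our constructions.

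**Theorem 4.5.** *Let $n\ge64$ and $8\le\ell\le n$. For A\* with reopening, affine heuristics with $d\ge1$ features, and the cost measure,*

$$\operatorname{Pdim}(\mathcal U)=\Theta(d\log n\log\ell).$$

*The lower bound holds on acyclic graphs.*

The construction stores many digits in each parameter. Given a power of two $q\ge2$ and an integer $r\ge1$, put $\epsilon_j=(2q)^{-j}$ and

$$\Xi=\Big\{\xi=\sum_{j=1}^r\xi_j\epsilon_j:\ \xi_j\in\{0,\dots,q-1\}\Big\}.$$

Write $\xi_{\le j}=\sum_{i\le j}\xi_i\epsilon_i$. Summing a geometric series gives

$$0\le\xi-\xi_{\le j}<\epsilon_j/2\qquad(0\le j\le r).\tag{3}$$

A *stage* consists of a slope $\sigma\in\mathbb R$ and $q$ pairs $(\tau_i,\psi_i)\in\mathbb R^2$. It updates a real number $T$ by

$$T\ \longmapsto\ T+\max\{\psi_i:\ \tau_i<T-\sigma\xi\}.\tag{4}$$

The update is *regular* if this set is nonempty and $T-\sigma\xi$ equals none of the $\tau_i$. A *program* is a sequence of stages. A* can carry out a stage using $q$ parallel shortcuts like those in Example 2.1. The next lemma shows that fewer than $2^j$ stages can read digit $j$, however large $q$ is.

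**Lemma 4.6.** *Let $1\le j\le r$, $A\in\mathbb R$ and $B>0$, and let $f:\{0,\dots,q-1\}\to\mathbb R$ be nondecreasing or nonincreasing. There is a program of $2^j-1$ stages that, for every $\xi\in\Xi$ and every initial value $T\in[-B,B]$, performs only regular updates and outputs*

$$T+A\xi_{\le j-1}+f(\xi_j).$$

### 4.4 Search without Reopening

Without reopening, Lemma 3.1 fails. A closed vertex permanently records which predecessor reached it first, and a constant number of graph layers then suffices to read each digit.

Recall that $\phi$ is *consistent* if $\phi(t)=0$ and $\phi(u)\le c(u,v)+\phi(v)$ on every edge. *Weighted A\** [15] uses the heuristic $\theta\phi$ for a weight $\theta\ge1$.

**Theorem 4.7.** *Let $16\le\ell\le n$, and consider A\* without reopening.*

1. *Every heuristic class of difference dimension at most $D$ and every performance measure satisfy $\operatorname{Pdim}(\mathcal U)=O(D\ell\log(2n/\ell))$.*
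2. *Affine heuristics with $d\ge1$ features and the cost measure satisfy $\operatorname{Pdim}(\mathcal U)=\Omega(d\ell\log(2n/\ell))$, even on acyclic graphs. For $d=1$, this holds for weighted A\* with a consistent heuristic and a weight in $[2,3]$.*

In particular, tuning the weight of weighted A* has pseudo-dimension $O(\log^2 n)$ with reopening and $\Theta(n)$ without it.

## 5 Summary and Outlook

We showed that the sample complexity of learning a heuristic for standard A* depends only polylogarithmically on the size of the graph, for arbitrary edge costs and arbitrary performance measures. For affine heuristics we determined the pseudo-dimension up to constant factors, with and without reopening. The two answers differ exponentially in their dependence on the depth of the graph.

Our lower bounds concern pseudo-dimension, and hence guarantees that hold uniformly over a class. They use finely tuned costs and features, so better bounds may hold for smoothed instances or for particular learning algorithms. We also do not claim that Corollary 4.4 is tight for deep networks. Deciding whether the depth of the network and the logarithm of the depth of the graph must multiply is a natural next question.

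## References

[1] F. Agostinelli, S. McAleer, A. Shmakov, and P. Baldi. Solving the Rubik's cube with deep reinforcement learning and search. *Nature Machine Intelligence*, 2019.

[2] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[3] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

[4] C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.*, 1989.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[6] P. J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

[7] R. Dechter and J. Pearl. Generalized best-first search strategies and the optimality of A\*. *J. ACM*, 1985.

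[8] E. Futuhi and N. R. Sturtevant. Learning admissible heuristics for A\*: Theory and practice. arXiv:2509.22626, 2025.

[9] R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM J. Comput.*, 2017.

[10] D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.

[11] P. E. Hart, N. J. Nilsson, and B. Raphael. A formal basis for the heuristic determination of minimum cost paths. *IEEE Trans. Systems Science and Cybernetics*, 1968.

[12] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.*, 2001.

[13] M. Likhachev, G. Gordon, and S. Thrun. ARA\*: Anytime A\* with provable bounds on sub-optimality. *NeurIPS*, 2003.

[14] A. Martelli. On the complexity of admissible search algorithms. *Artificial Intelligence*, 1977.

[15] I. Pohl. Heuristic search viewed as path finding in a graph. *Artificial Intelligence*, 1970.

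[16] S. Sakaue and T. Oki. Sample complexity of learning heuristic functions for greedy-best-first and A\* search. *NeurIPS*, 2022. arXiv:2205.09963.

[17] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 1972.

[18] R. Yonetani, T. Taniai, M. Barekatain, M. Nishimura, and A. Kanezaki. Path planning using neural A\* search. *ICML*, 2021.

## A Proofs

### A.1 Proofs of Section 3

**Proof of Lemma 3.1.** Labels never increase, so the successor of $a$ on $P$ satisfies the claimed inequality. With reopening, every closed vertex has been expanded with its current label. Thus, if a closed vertex of $P$ satisfies the inequality, so does its successor. By induction $z$ satisfies it. Since $z$ has a finite label and is not closed, it is open. ∎

**Proof of Lemma 3.4.** Let $F$ be a key or $-\infty$. Define $\lambda_F(i,z)$ as the least cost of a walk from $a$ to $z$ with at most $i$ edges and peak at most $F$, and as $\infty$ if there is no such walk. Put

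$$R(F)=\{(i,z):1\le i\le p,\ \lambda_F(i,z)<\infty\}.$$

We claim that every $(i,z)\in R(F)$ satisfies

$$\lambda_F(i,z)=\min\Big\{\lambda_F(i-1,z),\ \min_{(y,z)\in E}\big(\lambda_F(i-1,y)+c(y,z)\big)\Big\}.\tag{5}$$

For $z=a$ both sides are zero, so let $z\ne a$. Deleting the last edge of an optimal walk shows that the left side is at least the right side. Conversely, the right side is the cost of a walk with at most $i$ edges whose noninitial keys, except possibly the last, are at most $F$. By the inequality just proved, its last key is at most $\lambda_F(i,z)+h(z)\le F$. This walk therefore has peak at most $F$, which proves (5).

The values $\lambda_F(0,\cdot)$ do not depend on $F$. By (5), the set $R(F)$ thus determines $\lambda_F(i,z)$ for all $i\le p$ and all $z$. The sets $R(F)$ are nested, contain $(1,a)$, and have at most $np$ elements. There are consequently at most $np$ of them, and $\lambda_F(p,b)$ takes at most $np$ values.

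A minimal profile $(\gamma,F)$ satisfies $\gamma=\lambda_F(p,b)$, and distinct minimal profiles have distinct costs. The lemma follows. ∎

**Proof of Proposition 3.5.** Let $j$ be the anchor of $k$. By definition,

$$\kappa_i\le\kappa_k\qquad(j<i\le k).\tag{6}$$

For each step $i\ge2$, its *parent step* is the step that assigned the label selected at $i$. Following parent steps from $k$ gives a chain ending at step 1.

We first show that $j$ lies on this chain. Suppose it does not. Then $j>1$, so $\kappa_j>\kappa_k$, and some step $i>j$ of the chain has its parent step before $j$. The vertex selected at $i$ is open, with an unchanged label, from its parent step until step $i$. It was therefore available at step $j$ with key $\kappa_i\le\kappa_k<\kappa_j$. This contradicts the selection made at step $j$.

The part of the chain from $j$ to $k$ gives a walk $Q$ from $a$ to $u$ with $c(Q)=g(u)-\gamma$. By (6),

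$$\pi(Q)=\kappa_k-\gamma=c(Q)+h(u).$$

Also $u\ne a$, since $g(u)\ge\gamma$ and a vertex can be selected again only with a smaller label.

Suppose the profile of $Q$ is not minimal. Every walk from $a$ to $u$ of cost $c(Q)$ has peak at least $c(Q)+h(u)$. Hence some walk $P$ from $a$ to $u$ has $c(P)<c(Q)$ and $\pi(P)\le\pi(Q)$. Deleting cycles increases neither cost nor peak, so we may assume that $P$ is a path.

At the start of step $k$, the vertex $u$ is open. Lemma 3.1 therefore gives an open vertex $z\ne a$ on $P$ with $g(z)\le\gamma+c(P_z)$. We have $z\ne u$, because $\gamma+c(P)<g(u)$. The key of $z$ is at most $\gamma+\pi(P)\le\kappa_k$. Keys at different vertices are unequal, so it is strictly below $\kappa_k$. This contradicts the selection of $u$. ∎

**Proof of Theorem 3.6.** Put $J=\lceil\log\ell\rceil$. We construct sets $\mathcal P_i(a,b)$ for $0\le i\le J$. The set $\mathcal P_i(a,b)$ consists of walks from $a$ to $b$ with at most $2^i$ edges, one for each minimal profile among such walks.

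*The queries.* The set $\mathcal P_0(a,a)$ consists of the trivial walk. For $a\ne b$, the set $\mathcal P_0(a,b)$ consists of the edge $(a,b)$ if it exists, and is empty otherwise. These sets require no queries. In round $i\ge1$, form the candidate sets

$$\mathcal C_i(a,b)=\{PQ:\ z\in V,\ P\in\mathcal P_{i-1}(a,z),\ Q\in\mathcal P_{i-1}(z,b)\}.$$

For each $a$, collect all keys of all candidates starting at $a$, including the initial key $h(a)$. Query the order of every pair in this collection.

Every walk with at most $2^i$ edges splits into two walks with at most $2^{i-1}$ edges each. By (1), some candidate has a profile at most as large in both coordinates. The candidates themselves have at most $2^i$ edges, so their minimal profiles are exactly the required ones. Their costs are known, and the answers determine the order of their peaks, including equalities. We can therefore form $\mathcal P_i(a,b)$ by keeping the lexicographically first candidate for each minimal profile.

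*The number of queries.* Since $2^{i-1}<\ell\le n$, Lemma 3.4 gives $|\mathcal P_{i-1}(a,b)|\le n^2$. At most $n^6$ candidates start at $a$, and each has at most $2n$ keys. A round thus needs at most $n\binom{2n^7}{2}\le2n^{15}$ queries.

*The trace.* Let $h$ and $h'$ give the same answers, so that they have the same sets $\mathcal P_J(a,b)$. Let $\Gamma(a,b)$ be the set of costs of the walks in $\mathcal P_J(a,b)$. Deleting cycles increases neither cost nor peak, and $2^J\ge\ell$. Hence $\Gamma(a,b)$ is the set of costs of minimal profiles among *all* walks from $a$ to $b$, under either heuristic. By the last round, $h$ and $h'$ induce the same order on the keys

$$\{\lambda+h(u):\ u\in V,\ \lambda\in\Gamma(a,u)\}\ \cup\ \{h(a)\}\tag{7}$$

for every $a$.

Both runs select $s$ at step 1. Suppose they agree before step $k\ge2$. They then have the same labels and open vertices at the start of step $k$. Let the run with $h$ select $u$, with anchor $j$, and let the run with $h'$ select $u'$, with anchor $j'$. By symmetry, assume $j\le j'$. Let step $j'$ select $a$ with label $\gamma$. Proposition 3.5, applied to $h'$, gives $g(u')-\gamma\in\Gamma(a,u')$.

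Suppose $j<j'$. Then $j'>1$, so the definition of the anchor gives $g(u')+h'(u')<\gamma+h'(a)$. After subtracting $\gamma$, this is a comparison within (7), so it also holds for $h$. Together with (6) for $h$, it yields

$$g(u')+h(u')<\gamma+h(a)\le g(u)+h(u).$$

Since $u'$ is open, this contradicts the selection of $u$.

Therefore $j=j'$. Proposition 3.5, applied to $h$, now also gives $g(u)-\gamma\in\Gamma(a,u)$. By (7), the two heuristics order the current keys of $u$ and $u'$ identically, so $u=u'$. By induction the traces coincide. ∎

### A.2 Proofs of Section 4

From here on, keys are ordinary real numbers.

**Proof of Lemma 4.2.** Suppose $\mathcal U$ shatters $m$ instances. We may assume $m\ge D$. Run their query procedures in parallel, and fix the answers of the first $i-1$ rounds. Round $i$ then consists of at most $mM$ fixed queries.

Choose one heuristic in $\mathcal H$ for each attainable answer vector in this round. There are finitely many such vectors. Hence, for a sufficiently small $\eta>0$, the answer of each chosen heuristic to a query $(u,v,\gamma)$ on instance $x$ is determined by the two tests

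$$h(x,u)-h(x,v)\ge\gamma,\qquad h(x,u)-h(x,v)\ge\gamma+\eta.$$

By the first fact in §4.1, the round has at most $(2emM/D)^D$ answer vectors. The answers in all $J$ rounds determine all $m$ traces, so

$$2^m\le(2emM/D)^{DJ}.$$

With $y=m/(DJ)$, this reads $2^y\le2eMJy$. Since $y\le2\cdot2^{y/2}$, we obtain $2^{y/2}\le4eMJ$, which is the claim. ∎

**Proof of Theorem 4.3.** By Theorem 3.6, Lemma 4.2 applies with $J=\lceil\log\ell\rceil$ and $M=2n^{15}$. ∎

**Proof of Corollary 4.4.** The sample bound follows from Theorem 4.3 and the second fact in §4.1. Item 1 was noted after (2). For item 2, the difference $h(x,u)-h(x,v)$ is computed by two copies of the network followed by a subtraction. Allowing the copies to have independent parameters only enlarges the class. ReLU networks with $O(W)$ parameters and $O(L)$ layers have pseudo-dimension $O(WL\log W)$ [3]. ∎

**Proof of Lemma 4.6.** We use induction on $j$. For every coefficient $C$ and every bound on the initial value, a program of $2^{j-1}-1$ stages adds $C\xi_{\le j-1}$. For $j=1$ this is the empty program. For $j>1$ it is given by the induction hypothesis, with coefficient $C$ and the monotone function $i\mapsto Ci\epsilon_{j-1}$.

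Set $\sigma=-8B/\epsilon_j$ if $f$ is nondecreasing, and $\sigma=8B/\epsilon_j$ otherwise. The program has three parts.

First, add $\sigma\xi_{\le j-1}$ to the initial value $T$. The resulting value $T'$ satisfies

$$T'-\sigma\xi=T-\sigma(\xi-\xi_{\le j-1}).$$

Second, apply one stage with slope $\sigma$ and $\psi_i=f(i)$ for $0\le i<q$. Its thresholds are chosen as follows.

- If $\sigma<0$, then (3) gives $T'-\sigma\xi\in[8B\xi_j-B,\ 8B\xi_j+5B]$. Take $\tau_i=8Bi-2B$. The inequality in (4) holds exactly for $i\le\xi_j$.
- If $\sigma>0$, then $T'-\sigma\xi\in[-8B\xi_j-5B,\ -8B\xi_j+B]$. Take $\tau_i=-8Bi-6B$. The inequality holds exactly for $i\ge\xi_j$.

In both cases the update is regular, and by the monotonicity of $f$ it adds $f(\xi_j)$.

Third, add $(A-\sigma)\xi_{\le j-1}$, using a program valid for initial values of magnitude at most $B+|\sigma|+\max_i|f(i)|$.

The output is as required, and the number of stages is $2(2^{j-1}-1)+1=2^j-1$. ∎

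**Proof of Theorem 4.5.** The upper bound is Theorem 4.3. For the lower bound, first let $d=1$ and $\theta=\xi\in\Xi$.

*The program.* Fix $j\le r$ and one of the $\log q$ binary positions. Let $\chi(i)\in\{0,1\}$ be the bit of $i$ in that position. The function $i\mapsto i+\chi(i)$ is nondecreasing, and $i\mapsto-i$ is nonincreasing. Two applications of Lemma 4.6, with $A=0$ and $B=q$, give a program of $N\le2^{r+1}-2$ stages whose successive values satisfy

$$T_0=0,\qquad T_N=\chi(\xi_j).$$

Let stage $k$ have slope $\sigma_k$ and pairs $(\tau_{k,i},\psi_{k,i})$. Put $K=1+\max_{k,i}|\psi_{k,i}|$, and choose $F>2NK+1$.

*The instance.* The vertices are $s=u_0,u_1,\dots,u_N$, the vertices $z_{k,i}$ for $1\le k\le N$ and $0\le i<q$, and three more vertices $z^*,w,t$. The edges and their costs are

$$u_{k-1}\xrightarrow{\,0\,}z_{k,i}\xrightarrow{\,K-\psi_{k,i}\,}u_k,\qquad
u_N\xrightarrow{\,0\,}z^*\xrightarrow{\,0\,}t,\qquad
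s\xrightarrow{\,0\,}w\xrightarrow{\,2NK+1\,}t.$$

The graph is acyclic, all costs are nonnegative, and every path avoiding $w$ costs at most $2NK$. The heuristic is zero at $t$ and at every $u_k$, and

$$h(z_{k,i})=F-(k-1)K+\tau_{k,i}+\sigma_k\theta,\qquad h(z^*)=F-NK+\tfrac12,\qquad h(w)=F.$$

This has the form (2).

Call a path from $s$ *safe* if all its keys are at most $F$. We claim that the cheapest safe path to $u_k$ costs $kK-T_k$, and that this cost is attained by a path whose keys are all strictly below $F$. The claim is clear for $k=0$.

For the induction step, a safe path to $u_{k-1}$ has cost $(k-1)K-T$ for some $T\le T_{k-1}$. Extending it to $z_{k,i}$ gives the key

$$F+\tau_{k,i}-(T-\sigma_k\xi).$$

If this is at most $F$, then $\tau_{k,i}\le T_{k-1}-\sigma_k\xi$, and regularity makes the inequality strict. By (4), $T+\psi_{k,i}\le T_k$, so the extension to $u_k$ costs at least $kK-T_k$. Conversely, take the path given by the induction hypothesis and an index attaining the maximum in (4). This attains the cost $kK-T_k$ with all keys below $F$. The claim follows.

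*The run.* Suppose $T_N=1$. The path just constructed extends through $z^*$, with key $F-\frac12$, to $t$. By Lemma 3.1, at every step some open vertex has key below $F$. Thus $w$ is never selected, and the returned path costs at most $2NK$.

Suppose $T_N=0$. The path $s,w,t$ is safe, so by Lemma 3.1 every selected key is at most $F$. Following parent steps shows that every selected label is the cost of a safe path. Every safe path to $u_N$ gives $z^*$ a key of at least $F+\frac12$. Hence $z^*$ is never selected, and the returned path costs $2NK+1$.

The returned cost therefore reveals $\chi(\xi_j)$. The $r\log q$ bits of the digits of $\xi$ can be chosen freely, so the corresponding instances are shattered. For general $d$, take one copy of these instances for each coordinate of $\theta$, with the other feature coordinates equal to zero. The parameters $\theta\in\Xi^d$ then shatter $dr\log q$ instances.

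*The size.* Each instance has $N(q+1)+4\le2^{r+2}q$ vertices and depth $2N+2\le2^{r+2}$. Choose

$$r=\lfloor\log\min\{\ell,\sqrt n\}\rfloor-2,\qquad q=2^{\lfloor\log\sqrt n\rfloor}.$$

Both size restrictions hold. Moreover $r\ge1$, $r=\Omega(\log\ell)$, and $\log q=\Omega(\log n)$. ∎

**Proof of Theorem 4.7(1).** Let $v$ be open, with pointer path $s=v_0,\dots,v_p=v$. Closed vertices keep their labels, so this path costs $g(v)$, and $v_0,\dots,v_{p-1}$ were expanded in this order with their current labels.

Every edge $(v_i,v_j)$ satisfies $g(v_j)\le g(v_i)+c(v_i,v_j)$. If $i<j$, this holds because $v_j$ was not closed when $v_i$ was expanded. If $i>j$, it holds because $g(v_j)\le g(v_i)$. Hence $g(v)$ is the distance from $s$ to $v$ in the subgraph induced by $\{v_0,\dots,v_p\}$.

It follows that, over all heuristics, the pairs $(v,g(v))$ belong to a fixed list of size at most

$$n\sum_{i\le\ell}\binom ni\le n(en/\ell)^\ell.$$

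Comparing all the corresponding keys determines the trace in one round. Apply Lemma 4.2 with $J=1$ and $M=n^2(en/\ell)^{2\ell}$, and use $\log n\le\ell\log(en/\ell)$. ∎

**Proof of Theorem 4.7(2).** As before, it suffices to treat $d=1$ and then use one copy of the construction for each coordinate. Let $\theta=2+\xi$ with $\xi\in\Xi$. We describe a small computational model, simulate it by weighted A*, and then use it to read the digits of $\xi$.

*Races.* A computation has rounds $1,\dots,N$ and an initial *register* of value zero, assigned to round 0. Each round has some *runners* and creates some new registers. A runner $p$ has a source register from an earlier round, a constant $\alpha_p$, and a slope $\sigma_p\in\{0,1\}$. If its source has value $Y_p$, its *time* is

$$Y_p+\alpha_p+\sigma_p\theta.$$

A new register $z$ watches a nonempty set of runners of its round, and has a constant $\beta_{p,z}$ for each of them. It receives the value $Y_p+\beta_{p,z}$, where $p$ is the watched runner with the least time. We require this runner to be unique. The last round creates a single register, the output.

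*Simulation.* Let $B\ge3$ bound the magnitudes of all constants and all register values, for all $\xi\in\Xi$. Make a vertex for each register and each runner, take the initial register as $s$, and add a goal $t$. Add the following edges.

- Join a register of round $k'$ to each runner $p$ of round $k$ that has it as source, with cost $20B(k-k')-15B+\alpha_p$.
- Join a runner $p$ to each register $z$ watching it, with cost $15B-\alpha_p+\beta_{p,z}$.
- Join the output register to $t$, with cost zero.

The graph is acyclic and all costs are nonnegative. Set $\phi(p)=10B+\sigma_p$ on runners and $\phi=0$ elsewhere. Every edge leaving a runner costs at least $13B$, so $\phi$ is consistent.

We show by induction on $k$ that, under the heuristic $\theta\phi$, a register of round $k$ with value $Y$ is closed with label $20Bk+Y$. Such a register has key within $B$ of $20Bk$.

A runner has only one incoming edge. Once its source has the asserted label, a runner of round $k$ has key

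$$20Bk+(10\theta-15)B+\text{its time}\ \in\ [20Bk+2B,\ 20Bk+18B],$$

because its time has magnitude at most $3B$. Thus, after the earlier rounds have been processed, all runners of round $k$ are open. They are selected in order of time, and before any runner of a later round.

A register of round $k$ is first opened by its fastest watched runner, which gives it the asserted label. Its key is then below the keys of all open runners, so it is closed before another runner is selected. Without reopening, its label never changes again. This completes the induction. The returned cost is therefore $20BN$ plus the value of the output register.

*Reading a digit.* Suppose a register has value $Y=\xi_{\le j-1}\in[0,1)$. For $j=1$ this is the initial register. We use two rounds.

In the first round, one runner has the initial register as source and time $\theta-2=\xi$. For $0\le i<q$, runner $i$ has the register holding $Y$ as source and time $Y+(i-\frac14)\epsilon_j$. By (3), runner $i$ is strictly faster than the first runner if $i\le\xi_j$, and strictly slower otherwise. Register $z_i$ watches these two runners. It receives $Y-i$ if runner $i$ wins, and $2$ otherwise.

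In the second round, each $z_i$ is the source of a runner whose time is the value of $z_i$. The unique fastest runner has index $i=\xi_j$. One register watches all $q$ runners.

- With constants $\beta_i=i+i\epsilon_j$, it receives $\xi_{\le j}$, and we can continue to digit $j+1$.
- With constants $\beta_i=i+2\chi(i)$, where $\chi$ extracts a chosen bit, it receives $Y+2\chi(\xi_j)$. This exceeds $\frac32$ exactly when $\chi(\xi_j)=1$.

Use the first choice for digits $1,\dots,j-1$ and the second for digit $j$. Varying $j$ and the chosen bit gives $r\log q$ shattered instances.

*The size.* Each digit uses $3q+2$ vertices and two rounds. An instance thus has at most $r(3q+2)+2\le5rq$ vertices and depth at most $4r+1$. Choose $r=\lfloor\ell/16\rfloor$, and let $q$ be the largest power of two not exceeding $n/(5r)$. Both size restrictions hold, and $q\ge\max\{2,n/\ell\}$. Hence $r\log q=\Omega(\ell\log(2n/\ell))$. ∎
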